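\documentclass[9pt,technote]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Bounds on the Kernel Mismatch Tolerated by Linear Time-Invariant Feedback for Distributed Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Predictor feedback for a linear system with distributed input delay is known to tolerate a small $L^2$ error in the kernel of Artstein's reduction. The largest error that any linear time-invariant controller can tolerate is determined here up to a factor of two. The reduced system is assumed to be known, stabilizable, and exponentially unstable. The tolerance then lies between $\sigma/\sqrt{h}$ and $2\sigma/\sqrt{h}$, where $h$ is the length of the delay interval and $\sigma$ is the smallest Hankel singular value of the unstable part of the reduced system. This holds for every $h$ and any number of states and inputs, and neither constant can be improved. For one input and no imaginary eigenvalues, the tolerance is given exactly by a convex problem, which is solved in closed form when there is one unstable eigenvalue.
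\end{abstract}

\section{Notation}

The open right half-plane is $\C_+$. For a complex matrix $M$, the transpose (without conjugation) is $M^T$, the conjugate transpose is $M^*$, and the largest singular value is $\Vert M\Vert$. The symbol $H^\infty$ stands for the bounded holomorphic matrix functions on $\C_+$ that are real on the real axis, with the supremum norm $\Vert\cdot\Vert_\infty$.

Let $h>0$. For a matrix function $\varphi$ on $[-h,0]$ we put
\begin{equation}
\Vert\varphi\Vert^2=\int_{-h}^0\Vert\varphi(\theta)\Vert^2\,d\theta,\quad
\cL\varphi(s)=\int_{-h}^0 e^{s\theta}\varphi(\theta)\,d\theta .
\end{equation}
Then $\Vert\cL\varphi\Vert_\infty\leq\sqrt h\,\Vert\varphi\Vert$, and $\cL\varphi(s)\to0$ as $\re s\to\infty$. The history of a signal $u$ is $u_t(\theta)=u(t+\theta)$, $\theta\in[-h,0)$. We also use $\sinc t=(\sin t)/t$ and
\begin{equation}
E(s)=\int_{-h}^0e^{2s\theta}\,d\theta,\quad \mu(t)=\sqrt{1-\sinc^2t}.
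\end{equation}
Note that $E(0)=h$ and $|E(i\omega)|=h\,|\sinc(\omega h)|$.

\section{Introduction}

\subsection{The problem} \label{SS_problem}

The plants studied in this note are
\begin{equation} \label{plant}
\dot x(t)=Ax(t)+\int_{-h}^0 d\beta(\theta)u(t+\theta),
\end{equation}
where $x\in\R^n$, $u\in\R^r$, and the real matrix measure $d\beta$ on $[-h,0]$ consists of finitely many point masses (discrete delays) and a piecewise continuous density. Artstein's reduction \cite{arts1982}
\begin{gather}
y(t)=x(t)+\int_{-h}^0Q(\theta)u(t+\theta)\,d\theta, \label{y}\\
Q(\theta)=\int_{[-h,\theta]}e^{A(\tau-\theta)}\,d\beta(\tau)
\end{gather}
brings (\ref{plant}) to the delay-free form
\begin{equation} \label{reduced}
\dot y(t)=Ay(t)+Bu(t),\quad B=Q(0).
\end{equation}
If the controller has only a model $\hat Q$ of the \emph{kernel} $Q$, the predictor feedback of Manitius and Olbrot \cite{mani1979} is
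\begin{equation} \label{control}
u(t)=F\hat y(t),\quad \hat y(t)=x(t)+\int_{-h}^0\hat Q(\theta)u(t+\theta)\,d\theta .
\end{equation}
Here $\hat Q$ is the kernel of some system of the form (\ref{plant}).

Let $\Delta Q=\hat Q-Q$. Ponomarev \cite[Theorem~1]{pono2016} proved that the loop (\ref{plant}), (\ref{control}) is exponentially stable if $A+BF$ is Hurwitz and $\Vert\Delta Q\Vert$ is below a threshold computed from $A$, $B$, $F$, $h$, and two weight matrices. We ask how far such a threshold can be raised by a better proof, a better gain, or a different controller altogether.

Fix $A$, $B$, $h$, and $\hat Q$. Let $\cP_\rho$ be the family of plants (\ref{plant}) with this $A$ and with
\begin{equation}
Q(0)=B,\quad \Vert\Delta Q\Vert\leq\rho .
\end{equation}
Define the \emph{tolerance} $\rho^*$ as the supremum of those $\rho$ for which one linear time-invariant (LTI) controller, of any order and with any delays, stabilizes all plants in $\cP_\rho$. Stability is understood in the input--output sense recalled in Section~\ref{S_transf}. The pair $(A,B)$ is known to the designer, so an upper bound on $\rho^*$ remains valid when this pair is uncertain as well.

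\emph{Throughout the note, $(A,B)$ is stabilizable and $A$ has an eigenvalue in $\C_+$.} Put $G(s)=(sI-A)^{-1}B$. Let $G_1(s)=C_1(sI-A_1)^{-1}B_1$ be a minimal realization of the sum of the principal parts of $G$ at its poles in $\C_+$. The smallest Hankel singular value of this unstable part is
\begin{equation}
\sigma=\sqrt{\lambda_{\min}(XY)},
\end{equation}
where the positive definite Gramians $X$ and $Y$ solve
\begin{equation}
A_1X+XA_1^T=B_1B_1^T,\quad A_1^TY+YA_1=C_1^TC_1 .
\end{equation}

\subsection{Previous results overview}

The relevant results fall into two groups: analysis of a given predictor, and optimization over all controllers.

For \emph{a given predictor} and one discrete delay, the admissible delay mismatch has been studied by spectral \cite{mich2003}, Lyapunov--Krasovskii \cite{krst2008,lhac2019}, and small-gain \cite{kara2013} methods. For distributed delays, the results include exponential stability \cite{beki2011}, robustness to a disturbance \cite{maze2012}, robustness to a kernel mismatch \cite{pono2016}, and adaptive designs \cite{zhu2020}. The distributed-delay results are sufficient conditions and do not say what another controller could achieve.

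Over \emph{all LTI controllers}, upper bounds on the margin for one discrete delay go back to \cite{midd2007}. Glover \cite{glov1986} showed that $\sigma$ is the optimal margin against additive perturbations that range over all stable transfer matrices. A kernel mismatch is an additive perturbation too, so the lower bound on $\rho^*$ given below is a consequence of his theorem. An upper bound does not follow from it, because the impulse response of our perturbation is confined to an interval of length $h$. For small $h$, it acts at moderate frequencies as a real constant matrix, and the real stability radius of a fixed loop may exceed the complex one by any factor \cite{hinr2005}.

For real uncertainty, Tannenbaum \cite{tann1980} and Khargonekar and Tannenbaum \cite{khar1985} solved scalar one-parameter problems by mapping a slit plane conformally onto a disk. Our main tool is a matrix version of their idea. Rantzer and Megretski \cite{rant1994} gave a convex parameterization, with an unknown multiplier, of the robustly stabilizing controllers in rank-one problems. Our single-input case is of that type, but the multi-input case is not. \textit{This paper} gives an explicit, dimension-free upper bound for any number of inputs. To the best of our knowledge, this bound, the sharpness of the constants, and the exact single-input formulas are new.

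\subsection{Summary of the note}

In Section~\ref{S_transf}, a closed loop that withstands all rank-one kernel errors of norm at most $\rho$ is transformed into one whose $H^\infty$ norm is at most $2/(\rho\sqrt h)$. The transformation is (\ref{Rtilde}), and it rests on the matrix inequality of Lemma~\ref{L_matrix}.

Section~\ref{S_limit} contains the \textit{main result} (Theorem~\ref{T_main}):
\begin{equation} \label{main}
\frac{\sigma}{\sqrt h}\leq\rho^*\leq\frac{2\sigma}{\sqrt h},
\end{equation}
and both constants are sharp. The lower bound is approached by a predictor followed by a finite-dimensional filter, whereas the constant gain in (\ref{control}) may fall short of it by an arbitrarily large factor (Corollary~\ref{C_static}). For one input and no imaginary eigenvalues, $\rho^*$ is found exactly (Theorem~\ref{T_single} and Corollary~\ref{C_pole}). Finally, for a scalar plant with one long discrete delay, no test based on $\Vert\Delta Q\Vert$ alone certifies more than about the square of the true delay margin (Corollary~\ref{C_delay}).

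\section{Closed-loop transformation} \label{S_transf}

By (\ref{y}) and (\ref{reduced}), the transfer matrix from $u$ to $x$ of a plant in $\cP_\rho$ is
\begin{equation}
P=\hat P+D,\quad \hat P=G-\cL\hat Q,\quad D=\cL\Delta Q .
\end{equation}
The measure is recovered from the kernel as $d\beta=dQ+AQ\,d\theta$, where $Q=0$ to the left of $-h$. A point mass at zero adjusts $Q(0)$ without changing $Q$ on $[-h,0)$. Hence $\hat P$ belongs to the family, and every smooth real $\Delta Q$ with $\Vert\Delta Q\Vert\leq\rho$ is realized on $[-h,0)$ by a plant in $\cP_\rho$. If $\Delta Q$ vanishes near $-h$ and $0$, this plant differs from $\hat P$ only in the density of $d\beta$.

An LTI controller is $u=K(s)x$, where $K$ is meromorphic in $\C_+$ and real on the real axis. It \emph{stabilizes} $P$ if $\det(I-PK)\not\equiv0$ and the closed-loop maps
\begin{equation} \label{four}
R=K(I-PK)^{-1},\quad PR,\quad RP,\quad P+PRP
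\end{equation}
belong to $H^\infty$. Let $\cR$ be the affine set of all $r\times n$ functions $R\in H^\infty$ such that
\begin{equation} \label{three}
G_1R,\quad RG_1,\quad G_1+G_1RG_1
\end{equation}
have no poles in $\C_+$.

The first two lemmas put known facts in the form we need.

\begin{lemma} \label{L_param}
(a) If $K$ stabilizes $\hat P$, then $R=K(I-\hat PK)^{-1}\in\cR$. If $A$ has no imaginary eigenvalues, every $R\in\cR$ arises in this way.

(b) Such a $K$ stabilizes $\hat P+D$, where $D\in H^\infty$, if and only if $(I-DR)^{-1}\in H^\infty$.

(c) If $R\in\cR$, $M$ is holomorphic in $\C_+$, and $R+RMR\in H^\infty$, then $R+RMR\in\cR$.
\end{lemma}

\begin{IEEEproof}
For a fixed $R\in H^\infty$, holomorphy of the last three functions in (\ref{four}) is preserved when a holomorphic function is added to $P$. It is also preserved when $RMR$ with a holomorphic $M$ is added to $R$, since the increments are
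\begin{equation}
(PR)MR,\quad RM(RP),\quad (PR)M(RP).
\end{equation}
Both observations remain true with ``in $H^\infty$'' in place of ``holomorphic.'' This gives (c) and the first claim of (a).

If $A$ has no imaginary eigenvalues, then $\hat P-G_1\in H^\infty$. For $R\in\cR$, the functions (\ref{three}) are bounded, as $G_1$ is bounded away from its poles. Thus $K=R(I+\hat PR)^{-1}$ stabilizes $\hat P$ and produces $R$. The inverse exists because $\hat P(s)\to0$ as $s\to+\infty$.

For (b), write $I-(\hat P+D)K=(I-DR)(I-\hat PK)$. The first map in (\ref{four}) for the perturbed loop is therefore
\begin{equation}
R_D=R(I-DR)^{-1}=R+R(I-DR)^{-1}DR .
\end{equation}
Sufficiency follows from the two observations, and necessity from $(I-DR)^{-1}=I+DR_D$.
\end{IEEEproof}

We use the following theorem of Glover \cite{glov1986}. Let a real, stabilizable and detectable finite-dimensional system with a strictly proper transfer matrix $G$ have no imaginary eigenvalues, and let $\sigma$ be the smallest Hankel singular value of its unstable part. Then, for every $\gamma>1/\sigma$, a real finite-dimensional controller $\Phi$ stabilizes the system internally with
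\begin{equation} \label{glover}
\Vert\Phi(I-G\Phi)^{-1}\Vert_\infty<\gamma .
\end{equation}
The next lemma allows imaginary eigenvalues and verifies Glover's converse bound on the whole set $\cR$.

\begin{lemma} \label{L_glover}
(a) $\Vert R\Vert_\infty\geq1/\sigma$ for all $R\in\cR$.

(b) For every $\gamma>1/\sigma$, a finite-dimensional controller $u=\Phi(s)y$ stabilizes (\ref{reduced}) internally and satisfies (\ref{glover}).
\end{lemma}

\begin{IEEEproof}
(a) Take a real $\xi\neq0$ with $XY\xi=\sigma^2\xi$, and put $w(s)=C_1(sI-A_1)^{-1}\xi$ and $u=Rw$. By controllability, $B_1U_1+(sI-A_1)U_2=I$ for some polynomial matrices $U_1$, $U_2$, so $w=G_1U_1\xi+C_1U_2\xi$. By (\ref{three}), neither $u$ nor
\begin{equation}
w+G_1u=C_1(sI-A_1)^{-1}(\xi+B_1u)
\end{equation}
has poles in $\C_+$. By observability, the same holds for $z=(sI-A_1)^{-1}(\xi+B_1u)$. Both $u$ and $z$ are bounded in $\C_+$ and are $O(1/|s|)$. Hence they are the Laplace transforms of square-integrable signals with $\dot z=A_1z+B_1u$, $z(0)=\xi$. This forces $\xi=-\int_0^\infty e^{-A_1t}B_1u(t)\,dt$. The minimum-energy inequality and Parseval's identity give
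\begin{equation}
\xi^TX^{-1}\xi\leq\int_0^\infty\Vert u(t)\Vert^2dt\leq\Vert R\Vert_\infty^2\,\xi^TY\xi ,
\end{equation}
and $\xi^TY\xi=\sigma^2\xi^TX^{-1}\xi$.

(b) Apply Glover's theorem to $(A+\varepsilon I,B)$ with a small $\varepsilon>0$. The unstable part of this system has a minimal realization with the state matrix $\diag(A_1,A_0)+\varepsilon I$, where $A_0$ carries the imaginary eigenvalues of $A$, if any. Let $X_\varepsilon$, $Y_\varepsilon$ be its Gramians. As $\varepsilon\downarrow0$, the first diagonal block of $X_\varepsilon$ tends to $X$, and the off-diagonal blocks converge. The second diagonal block increases. Its quadratic form tends to infinity on every unit vector, since a nonzero exponential polynomial with imaginary exponents is not square-integrable. By Dini's theorem, this divergence is uniform. Hence $X_\varepsilon^{-1}\to\diag(X^{-1},0)$. The same applies to $Y_\varepsilon$, so $\lambda_{\max}(X_\varepsilon^{-1}Y_\varepsilon^{-1})\to\sigma^{-2}$.

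For a small $\varepsilon$, there is thus a controller that meets (\ref{glover}) for the shifted system. Subtract $\varepsilon I$ from the state matrices of both the system and the controller. This preserves stability and replaces $s$ with $s+\varepsilon$ in the closed-loop map, which does not increase its norm.
\end{IEEEproof}

To pass from real perturbations to the $H^\infty$ norm, we use the function
\begin{equation} \label{f}
f(z)=\frac{2}{1+\sqrt{1-z}},\qquad f(z)=1+\frac z4f(z)^2 .
\end{equation}
With the principal square root, it is holomorphic outside $[1,\infty)$. Its values at matrices are defined by the holomorphic functional calculus.

\begin{lemma} \label{L_matrix}
Let $Z\in\C^{r\times m}$, $m\geq2$, satisfy
\begin{equation} \label{rankone}
p^TZq\neq1\ \text{ for all real } p,q \text{ with } \Vert p\Vert=1,\ \Vert q\Vert\leq1 .
\end{equation}
Then $ZZ^T$ has no eigenvalues in $[1,\infty)$, and
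\begin{equation} \label{W}
W=\tfrac12f(ZZ^T)Z
\end{equation}
satisfies $\Vert W\Vert<1$.
\end{lemma}

Condition (\ref{rankone}) does not bound $Z$ itself: every purely imaginary matrix satisfies it. The proof uses Brickman's theorem \cite{bric1961}: the joint range of two real quadratic forms on the unit sphere of $\R^k$, $k\geq3$, is convex. The second half of the proof is closely related to the known accretivity of the geometric mean of accretive matrices \cite{drur2015}.

\begin{IEEEproof}
Define
\begin{equation}
T=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix},\quad
\Sigma=\big\lbrace\xi^TT\xi:\xi\in\R^{r+m},\ \Vert\xi\Vert=1\big\rbrace .
\end{equation}
The set $\Sigma\subset\C$ is convex by Brickman's theorem. It consists of the numbers $2p^TZq$ with real $p$, $q$ and $\Vert p\Vert^2+\Vert q\Vert^2=1$. Hence $\Sigma=-\Sigma$. Since $2\Vert p\Vert\Vert q\Vert\leq1$, condition (\ref{rankone}) gives $1\notin\Sigma$. Consequently, $\Sigma$ misses the rays $[1,\infty)$ and $(-\infty,-1]$.

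As $T=T^T$, a complex vector $\xi$ with real part $\xi_1$ and imaginary part $\xi_2$ satisfies
\begin{equation} \label{range}
\xi^*T\xi=\xi_1^TT\xi_1+\xi_2^TT\xi_2\in\Vert\xi\Vert^2\,\Sigma .
\end{equation}
In particular, the eigenvalues of $T$ lie in $\Sigma$, so $T^2=\diag(ZZ^T,Z^TZ)$ has none in $[1,\infty)$.

Put $S=\frac12f(T^2)T$. Since $W$ is a block of $S$, it suffices to prove $\Vert S\Vert<1$. The matrices $S$ and $T$ commute, and $T(I+S^2)=2S$ by (\ref{f}). Equivalently,
\begin{equation} \label{identity}
(I+S)(I-T)(I+S)=(I-S)(I+T)(I-S).
\end{equation}

Suppose that $\Vert S\Vert\geq1$. For $t\in[0,1]$, the matrix $tZ$ satisfies (\ref{rankone}), and the corresponding $S$ is continuous in $t$ and zero at $t=0$. We may therefore assume that $\Vert S\Vert=1$. Take $\zeta\neq0$ with $S^*S\zeta=\zeta$, and put $\xi=(I+S)\zeta$, $\eta=(I-S)\zeta$. Then
\begin{equation}
\xi^*=\zeta^*S^*(I+S),\quad \eta^*=-\zeta^*S^*(I-S).
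\end{equation}
Multiplying (\ref{identity}) by $\zeta^*S^*$ on the left and by $\zeta$ on the right, we get $\xi^*(I-T)\xi=-\eta^*(I+T)\eta$, i.e.,
\begin{equation}
\Vert\xi\Vert^2+\Vert\eta\Vert^2=\xi^*T\xi-\eta^*T\eta .
\end{equation}
The left side is positive because $\xi+\eta=2\zeta$. By (\ref{range}), symmetry, and convexity, the right side lies in $(\Vert\xi\Vert^2+\Vert\eta\Vert^2)\Sigma$. Thus $1\in\Sigma$, a contradiction.
\end{IEEEproof}

We now apply this at each point of the half-plane. For $s\in\C_+$, choose real smooth functions $g_1$, $g_2$, orthonormal on $[-h,0]$, and complex numbers $c_1$, $c_2$ such that
\begin{equation} \label{basis}
e^{s\theta}=c_1g_1(\theta)+c_2g_2(\theta).
\end{equation}
No regularity of this choice in $s$ is needed. We have $c_1^2+c_2^2=E(s)$ and $|c_1|^2+|c_2|^2=E(\re s)$. For an $r\times n$ function $R$, the $r\times2n$ matrix
\begin{equation}
[R]_s=\begin{bmatrix}c_1R(s)&c_2R(s)\end{bmatrix}
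\end{equation}
therefore satisfies
\begin{equation} \label{bracket}
\begin{aligned}
{[R]}_s[R]_s^T&=E(s)R(s)R(s)^T,\\
\big\Vert[R]_s\big\Vert^2&=E(\re s)\Vert R(s)\Vert^2 .
\end{aligned}
\end{equation}

\begin{lemma} \label{L_transf}
Let $R\in\cR$ and $\rho>0$. Suppose that
\begin{equation} \label{nozero}
p^TR(s)\,\cL g(s)\neq1
\end{equation}
for all $s\in\C_+$, all unit $p\in\R^r$, and all smooth $g\colon[-h,0]\to\R^n$ that vanish near both ends and have $\Vert g\Vert\leq\rho$. Then $\rho[R]_s$ satisfies (\ref{rankone}) for every $s\in\C_+$, the function
\begin{equation} \label{Rtilde}
\tilde R=f\big(\rho^2ERR^T\big)R
\end{equation}
belongs to $\cR$, and $\Vert\tilde R\Vert_\infty\leq2/(\rho\sqrt h)$.
\end{lemma}

\begin{IEEEproof}
First, (\ref{nozero}) extends to all real $g\in L^2$ with $\Vert g\Vert\leq\rho$. Indeed, by density, $1-p^TR\,\cL g$ is a uniform limit of zero-free holomorphic functions on $\C_+$. It tends to $1$ as $s\to+\infty$, so it is zero-free by Hurwitz's theorem.

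Fix $s$ and put $Z=\rho[R]_s$. For a real column $q$ with halves $q_1,q_2\in\R^n$, the function $g=\rho(g_1q_1+g_2q_2)$ has norm $\rho\Vert q\Vert$, and $R(s)\cL g(s)=Zq$. Thus $Z$ satisfies (\ref{rankone}). By Lemma~\ref{L_matrix} and (\ref{bracket}), the function (\ref{Rtilde}) is defined and holomorphic in all of $\C_+$. It is real on the real axis. The matrix (\ref{W}) equals $\frac\rho2[\tilde R]_s$, whence
\begin{equation} \label{pointwise}
\rho\sqrt{E(\re s)}\,\Vert\tilde R(s)\Vert<2 .
\end{equation}

This bounds $\tilde R$ in every strip $0<\re s\leq s_1$. Moreover, $|E(s)|\leq E(\re s)\to0$ and $f(0)=1$ imply
\begin{equation} \label{infinity}
\tilde R(s)-R(s)\to0\ \text{ as } \re s\to\infty
\end{equation}
uniformly in $\im s$. Hence $\tilde R\in H^\infty$. Apply the maximum principle for bounded functions in the half-plane $\re s\geq\varepsilon$, use (\ref{pointwise}) on its boundary, and let $\varepsilon\downarrow0$. This gives the norm bound.

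Finally, the identity in (\ref{f}) yields
\begin{equation}
\tilde R=R+RMR,\quad M=\tfrac14\rho^2E\,R^Tf\big(\rho^2ERR^T\big)^2 ,
\end{equation}
so $\tilde R\in\cR$ by Lemma~\ref{L_param}(c).
\end{IEEEproof}

\section{Robustness limit} \label{S_limit}

\subsection{General result}

Along with (\ref{control}), we consider the \emph{filtered predictor feedback}
\begin{equation} \label{filtered}
u=\Phi(s)\hat y,
\end{equation}
where $\Phi$ is a finite-dimensional LTI system. Its transfer matrix is $K=(I-\Phi\,\cL\hat Q)^{-1}\Phi$, and its closed-loop map with $\hat P$ is
\begin{equation} \label{Rfiltered}
R=\Phi(I-G\Phi)^{-1}.
\end{equation}

\begin{theorem} \label{T_main}
Let $(A,B)$ be stabilizable and let $A$ have an eigenvalue in $\C_+$.

(a) If $\rho<\sigma/\sqrt h$, then one feedback (\ref{filtered}) stabilizes all plants in $\cP_\rho$, and the closed loops are exponentially stable.

(b) If $\rho>2\sigma/\sqrt h$, then for every LTI controller that stabilizes $\hat P$ there is a plant in $\cP_\rho$ whose closed loop has a pole in $\C_+$. This plant differs from $\hat P$ only in the density of $d\beta$, and its mismatch is smooth and of rank one: $\Delta Q(\theta)=g(\theta)p^T$.

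(c) Consequently, (\ref{main}) holds. Over all such $A$, $B$, and $h$, the infimum of $\rho^*\sqrt h/\sigma$ is $1$ and the supremum is $2$.
\end{theorem}

\begin{IEEEproof}
(a) Choose $\gamma>1/\sigma$ and $\kappa$ with $\gamma^2\rho^2<\kappa<1/h$, and take $\Phi$ from Lemma~\ref{L_glover}(b). Since $\hat P-G\in H^\infty$, the feedback (\ref{filtered}) stabilizes $\hat P$. Since $\Vert DR\Vert_\infty\leq\gamma\rho\sqrt h<1$, it stabilizes all of $\cP_\rho$ by Lemma~\ref{L_param}(b).

For exponential stability, let $z$ consist of $y$ and the state of $\Phi$. Put $w=\hat y-y$, so that $\Vert w(t)\Vert\leq\rho\Vert u_t\Vert$. The system with input $w$, state $z$, and output $u$ is internally stable and has the transfer matrix (\ref{Rfiltered}). By the bounded real lemma, there are a positive definite $V$ and $\varepsilon>0$ with
\begin{equation}
\frac{d}{dt}\,z^TVz\leq-\varepsilon\Vert z\Vert^2+\gamma^2\Vert w\Vert^2-\Vert u\Vert^2 .
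\end{equation}
We take a functional of the type used in \cite{pono2016}, with a linear weight:
\begin{equation}
v(t)=z^T(t)Vz(t)+\int_{-h}^0(1+\kappa\theta)\Vert u(t+\theta)\Vert^2\,d\theta .
\end{equation}
It lies between positive multiples of $\Vert z(t)\Vert^2+\Vert u_t\Vert^2$, and
\begin{equation}
\dot v(t)\leq-\varepsilon\Vert z(t)\Vert^2-(\kappa-\gamma^2\rho^2)\Vert u_t\Vert^2 .
\end{equation}
Together with $\Vert x(t)-y(t)\Vert\leq\Vert Q\Vert\Vert u_t\Vert$, this proves (a).

(b) Let $R\in\cR$ be the closed-loop map of the controller with $\hat P$. If the hypothesis of Lemma~\ref{L_transf} held, Lemma~\ref{L_glover}(a) would give
\begin{equation}
\frac1\sigma\leq\Vert\tilde R\Vert_\infty\leq\frac{2}{\rho\sqrt h},
\end{equation}
contrary to the choice of $\rho$. Hence (\ref{nozero}) fails for some $s_0$, $p$, and $g$. The mismatch $\Delta Q=gp^T$ has norm at most $\rho$, and
\begin{equation}
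\det(I-DR)=1-p^TR\,\cL g
\end{equation}
vanishes at $s_0$ but not identically. Therefore $(I-DR)^{-1}=I+DR_D$ has a pole at $s_0$, and so does the closed-loop map $R_D$.

(c) The supremum is approached by scalar plants; see Corollary~\ref{C_pole}, whose proof does not use this part. For the infimum, take
\begin{equation}
n=r=2,\quad A=aI,\quad B=I,\quad a>0 .
\end{equation}
Here $\sigma=1/(2a)$, and every $R\in\cR$ has $R(a)=0$ and $R'(a)=-I$. Let $R$ come from a controller that stabilizes $\cP_\rho$, $\rho>0$. Put $\nu=(1,i)^T/\sqrt2$ and $\psi=\nu^*R\nu$.

For a smooth complex scalar function $k$, the mismatch
\begin{equation}
\Delta Q(\theta)=k(\theta)\,\nu\nu^*+\bar k(\theta)\,\bar\nu\bar\nu^*
\end{equation}
is real. Its norm is $\Vert k\Vert$, because $\nu$ and $\bar\nu$ are orthonormal. Fix $s\in\C_+$, and let $k$ range over the linear combinations of $e^{s\theta}$ and $e^{\bar s\theta}$ that are orthogonal to $e^{s\theta}$ and have norm at most $\rho$. Then $\cL\bar k(s)=0$, so
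\begin{equation}
0\neq\det\big(I-D(s)R(s)\big)=1-\cL k(s)\,\psi(s).
\end{equation}
The values $\cL k(s)$ fill a disk centered at zero. Its radius is $\rho$ times the $L^2$ distance from $e^{\bar s\theta}$ to the span of $e^{s\theta}$. Therefore
\begin{equation}
\rho^2|\psi(s)|^2\left(E(\re s)-\frac{|E(s)|^2}{E(\re s)}\right)<1 ,
\end{equation}
and $\rho\sqrt h\,\mu(\omega h)|\psi(i\omega)|\leq1$ for almost all $\omega$.

The bounded holomorphic function $\psi(s)(s+a)/(s-a)$ has modulus $2a=1/\sigma$ at $s=a$. The logarithm of its modulus is at most the Poisson integral of $\ln|\psi(i\omega)|$, so
\begin{equation}
\ln\frac{\rho\sqrt h}{\sigma}\leq\int_{-\infty}^\infty\frac{a\,|\ln\mu(\omega h)|}{\pi(a^2+\omega^2)}\,d\omega
\leq\int_{-\infty}^\infty\frac{|\ln\mu(t)|}{\pi ah}\,dt .
\end{equation}
The function $\ln\mu$ is integrable: it has a logarithmic singularity at zero and is $O(t^{-2})$ at infinity. Hence $\rho^*\sqrt h/\sigma\to1$ as $ah\to\infty$.
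\end{IEEEproof}

\textit{Remark 1:} For the feedback (\ref{control}) or (\ref{filtered}), the zero $s_0$ found in (b) yields a solution proportional to $e^{s_0t}$. Thus no gain and no Lyapunov functional can raise the threshold of \cite[Theorem~1]{pono2016} above $2\sigma/\sqrt h$. Since the destabilizing mismatch has rank one, (a) and (b) also hold if $\Delta Q(\theta)$ is measured in the Frobenius norm.

\textit{Remark 2:} The argument has a delay-free counterpart. Let $P$ be any real, strictly proper rational matrix with a pole in $\C_+$, let $\sigma$ be computed from its unstable part, and let $\rho>2\sigma$. Then no LTI controller stabilizes $P+D$ for all \emph{constant real} $D$ with rank at most one and $\Vert D\Vert\leq\rho$. Otherwise, Lemma~\ref{L_matrix} would apply to $Z=\rho\,[R(s)\ \ 0]$, and $f(\rho^2RR^T)R$ would be an element of $\cR$ of norm at most $2/\rho<1/\sigma$. The optimal additive margin against real matrices is thus at most twice Glover's margin, in every dimension.

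\textit{Remark 3:} Time invariance cannot be dropped from (b), as the act-and-wait idea \cite{insp2006} shows. If $u=0$ during $h$ units of time before an instant $t_j$, then $x(t_j)=y(t_j)$ whatever the kernel. Apply $u(t)=Fe^{(A+BF)(t-t_j)}x(t_j)$ for $\tau$ units of time and wait again. Each cycle multiplies $y$ by $e^{Ah}e^{(A+BF)\tau}$, which is a contraction if $A+BF$ is Hurwitz and $\tau$ is large.

The filter in (a) cannot be replaced by a constant gain, even at the cost of a constant factor.

\begin{corollary} \label{C_static}
If $A+BF$ is Hurwitz and (\ref{control}) stabilizes all plants in $\cP_\rho$, then $\rho\leq2/(\Vert F\Vert\sqrt h)$. In particular, for the inverted pendulum
\begin{equation}
A=\begin{bmatrix}0&1\\a^2&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad a>0,
\end{equation}
every such gain has $\rho<(8/a)\,\sigma/\sqrt h$.
\end{corollary}

\begin{IEEEproof}
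By (\ref{Rfiltered}) and (\ref{infinity}), $\tilde R(s)\to F$ as $s\to+\infty$. The first claim follows from Lemma~\ref{L_transf}. For the pendulum, $A+BF$ is Hurwitz only if the first entry of $F$ is less than $-a^2$, so $\rho<2/(a^2\sqrt h)$. On the other hand, $G_1(s)=(1,a)^T/\big(2a(s-a)\big)$, so $\sigma=\sqrt{1+a^2}/(4a^2)>1/(4a)$.
\end{IEEEproof}

\subsection{Special case: one input}

If $r=1$, the transformation (\ref{Rtilde}) can be inverted without loss, provided that the right norm is used. For a complex row $W$, the \emph{Lie norm} is
\begin{equation} \label{lie}
\Vert W\Vert_L=\Big(\Vert W\Vert^2+\sqrt{\Vert W\Vert^4-|WW^T|^2}\Big)^{1/2}.
\end{equation}
Choosing $\phi$ with $e^{-2i\phi}WW^T\geq0$, one can write any row of length at least two as
\begin{equation} \label{canon}
W=e^{i\phi}(\alpha_1e_1+i\alpha_2e_2),\quad \alpha_1\geq\alpha_2\geq0,
\end{equation}
with real orthonormal rows $e_1$, $e_2$. Then $\Vert W\Vert_L=\alpha_1+\alpha_2$. This is the sum of the singular values of the real matrix with the rows $\re W$ and $\im W$, so (\ref{lie}) is indeed a norm. The same applies to row functions in $L^2$, with $WW^T$ integrated over $[-h,0]$.

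The next lemma is suggested by the known role of the Lie ball as a complexification of real hyperbolic space \cite{burn2003}.

\begin{lemma} \label{L_lie}
Consider rows of length at least two.

(a) If $\Vert W\Vert_L<1$, then $Z=2W/(1+WW^T)$ satisfies (\ref{rankone}).

(b) If $Z$ satisfies (\ref{rankone}), then the row (\ref{W}) has $\Vert W\Vert_L<1$.
\end{lemma}

\begin{IEEEproof}
In terms of (\ref{canon}) and $c=\alpha_1^2-\alpha_2^2$, the equation $1+WW^T=2Wq$ for a real $q$ reads
\begin{equation} \label{ellipse}
(1+c)\cos\phi=2\alpha_1e_1q,\quad (1-c)\sin\phi=-2\alpha_2e_2q .
\end{equation}
If $\alpha_1+\alpha_2<1$, then $|WW^T|=c<1$, $1+c>2\alpha_1$, and $1-c>2\alpha_2$. In this case (\ref{ellipse}) requires $\Vert q\Vert>1$, which proves (a). If $\alpha_1+\alpha_2=1$, then $1+c=2\alpha_1$ and $1-c=2\alpha_2$, and the unit vector $q=e_1^T\cos\phi-e_2^T\sin\phi$ solves (\ref{ellipse}).

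For (b), let $W_t$ be the row (\ref{W}) computed from $tZ$, $t\in[0,1]$. By (\ref{f}), $1+W_tW_t^T=f(t^2ZZ^T)\neq0$ and $tZ=2W_t/(1+W_tW_t^T)$. Since $tZ$ satisfies (\ref{rankone}), we have $\Vert W_t\Vert_L\neq1$ for all $t$. The claim follows from $W_0=0$ by continuity.
\end{IEEEproof}

\begin{theorem} \label{T_single}
Under the assumptions of Theorem~\ref{T_main}, let $r=1$ and let $A$ have no imaginary eigenvalues. Then
\begin{equation} \label{exact}
\rho^*=\frac{2}{\sqrt h\,\inf_{R\in\cR}N(R)},
\end{equation}
where $N$ is the norm given, with $R=R(i\omega)$ on the right, by
\begin{equation} \label{N}
N(R)^2=\esssup_{\omega\in\R}\Big(\Vert R\Vert^2+\sqrt{\Vert R\Vert^4-\sinc^2(\omega h)|RR^T|^2}\Big).
\end{equation}
In particular, $\sqrt2\,\sigma/\sqrt h\leq\rho^*\leq2\sigma/\sqrt h$.
\end{theorem}

\begin{IEEEproof}
By (\ref{bracket}), $\Vert[R]_s\Vert_L$ is the Lie norm of the function $\theta\mapsto R(s)e^{s\theta}$. As an element of $L^2$, this function is bounded and holomorphic in $s$, so it is the Poisson integral of its boundary values. The essential supremum of their Lie norms is $\sqrt hN(R)$. Hence $N$ is a norm, and
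\begin{equation} \label{supN}
\sup_{s\in\C_+}\big\Vert[R]_s\big\Vert_L=\sqrt h\,N(R).
\end{equation}

Suppose that a controller stabilizes $\cP_\rho$. Lemmas \ref{L_param}(b), \ref{L_transf}, and \ref{L_lie}(b) give $\tilde R\in\cR$ with $\Vert\frac\rho2[\tilde R]_s\Vert_L<1$ in $\C_+$. By (\ref{supN}), $\rho\sqrt hN(\tilde R)\leq2$.

Conversely, let $\tilde R\in\cR$ and $\ell=\rho\sqrt hN(\tilde R)/2<1$. The row $W=\frac\rho2[\tilde R]_s$ has $\Vert W\Vert_L\leq\ell$. The scalar function $\chi=WW^T=\frac14\rho^2E\tilde R\tilde R^T$ is in $H^\infty$, and $\Vert\chi\Vert_\infty\leq\ell^2$. Put
\begin{equation}
R=\frac{\tilde R}{1+\chi}=\tilde R-\tilde R\,\frac{\rho^2E\tilde R^T}{4(1+\chi)}\,\tilde R .
\end{equation}
By Lemma~\ref{L_param}(c) and (a), $R$ is the closed-loop map of a controller that stabilizes $\hat P$.

For a plant in $\cP_\rho$, let $q$ have the halves $q_j=\rho^{-1}\int_{-h}^0g_j\Delta Q\,d\theta$, with $g_j$ from (\ref{basis}). Then $\Vert q\Vert\leq1$ by Bessel's inequality, and
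\begin{equation}
1-R(s)D(s)=1-\frac{2Wq}{1+WW^T}.
\end{equation}
By Lemma~\ref{L_lie}(a), the right side does not vanish on the compact set $\Vert W\Vert_L\leq\ell$, $\Vert q\Vert\leq1$ in $\C^{2n}\times\R^{2n}$. It is therefore bounded away from zero, uniformly in $s$. Thus $(I-DR)^{-1}=I+D(1-RD)^{-1}R\in H^\infty$, and the plant is stabilized. This proves (\ref{exact}).

The last claim follows from Lemma~\ref{L_glover} and $\Vert R\Vert_\infty\leq N(R)\leq\sqrt2\,\Vert R\Vert_\infty$.
\end{IEEEproof}

Problem (\ref{exact}) is the minimization of a norm over an affine set. With one unstable eigenvalue it can be solved explicitly.

\begin{corollary} \label{C_pole}
Let $r=1$ and let $(A,B)$ be stabilizable. Suppose that $A$ has a simple eigenvalue $a>0$ and that all its other eigenvalues have negative real parts. Then
\begin{equation} \label{closed}
\rho^*=\frac{2\sigma}{\sqrt h}\exp\left(-\frac1\pi\int_0^\infty\frac{\ln\big(1+\mu(aht)\big)}{1+t^2}\,dt\right).
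\end{equation}
The ratio $\rho^*\sqrt h/\sigma$ tends to $2$ as $ah\to0$ and to $\sqrt2$ as $ah\to\infty$.
\end{corollary}

\begin{IEEEproof}
Here $G_1(s)=2a\sigma b/(s-a)$ with a real unit column $b$. The set $\cR$ is described by the conditions
\begin{equation}
R(a)=0,\quad R'(a)b=-\frac1{2a\sigma}.
\end{equation}
Let $\Omega$ be the outer function with $|\Omega(i\omega)|^2=1+\mu(\omega h)$ and $\Omega(a)>0$. Both $\Omega$ and $1/\Omega$ are in $H^\infty$. By the Poisson formula, the exponential in (\ref{closed}) equals $1/\Omega(a)$.

Since $|RR^T|\leq\Vert R\Vert^2$, formula (\ref{N}) gives $N(R)\geq\Vert\Omega Rb\Vert_\infty$, with equality if $R$ is a scalar function times $b^T$. For $R\in\cR$, the Schwarz lemma yields
\begin{equation}
\Vert\Omega Rb\Vert_\infty\geq2a\,\big|(\Omega Rb)'(a)\big|=\Omega(a)/\sigma .
\end{equation}
Both inequalities are equalities for
\begin{equation}
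R(s)=-\frac{\Omega(a)}{\sigma\,\Omega(s)}\,\frac{s-a}{s+a}\,b^T ,
\end{equation}
which belongs to $\cR$. Thus (\ref{closed}) follows from (\ref{exact}). The limits follow by dominated convergence, as $\mu(0)=0$ and $\mu(\infty)=1$.
\end{IEEEproof}

\subsection{Special case: one discrete delay}

It is noted in \cite{pono2016} that the condition obtained there for one discrete delay is conservative. Theorem~\ref{T_main} shows that an exponentially large part of this loss is caused by the use of $\Vert\Delta Q\Vert$ itself. Indeed, a threshold on $\Vert\Delta Q\Vert$ that is valid for all plants (\ref{plant}) with the given $A$, $B$, and $h$ cannot exceed $\rho^*$, whichever LTI controller it refers to.

\begin{corollary} \label{C_delay}
Let the plant be
\begin{equation}
\dot x(t)=ax(t)+u(t-\delta),\quad a>0,\quad a\delta\geq1,
\end{equation}
let the model have the delay $\hat\delta\geq0$ in place of $\delta$, and let $h\geq\max\lbrace\delta,\hat\delta\rbrace$. Then $\Vert\Delta Q\Vert\leq\rho^*$ implies
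\begin{equation} \label{certified}
a|\hat\delta-\delta|\leq\frac{2e^{-2a\delta}}{a\delta}.
\end{equation}
In contrast, (\ref{control}) with $F=-2ae^{a\hat\delta}$ is exponentially stabilizing whenever
\begin{equation} \label{true}
a|\hat\delta-\delta|\leq\tfrac12e^{-a\hat\delta}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Put $\varepsilon=|\hat\delta-\delta|$. We have $B=e^{-a\delta}$ and $\sigma=e^{-a\delta}/(2a)$, so $\rho^*\leq e^{-a\delta}/(a\sqrt\delta)$. Between $-\delta$ and $-\hat\delta$, only the kernel of the longer delay is nonzero. Hence
\begin{equation}
\Vert\Delta Q\Vert^2\geq\int_0^\varepsilon e^{-2a\tau}\,d\tau=\frac{1-e^{-2a\varepsilon}}{2a}.
\end{equation}
If $\Vert\Delta Q\Vert\leq\rho^*$, then $1-e^{-2a\varepsilon}\leq\lambda$, where $\lambda=2e^{-2a\delta}/(a\delta)<1/2$. Therefore $2a\varepsilon\leq-\ln(1-\lambda)\leq2\lambda$, which is (\ref{certified}).

The second claim is a standard estimate, included for comparison. The characteristic function of the loop is the retarded quasipolynomial
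\begin{equation}
s+a+F\big(e^{-s\hat\delta}-e^{-s\delta}\big).
\end{equation}
For $\re s\geq0$, condition (\ref{true}) bounds the modulus of the last term by $|F|\varepsilon|s|\leq|s|<|s+a|$. There are thus no roots in the closed right half-plane.
\end{IEEEproof}

\section{Conclusions}

For a known, stabilizable, and exponentially unstable reduced system, the $L^2$ kernel mismatch that LTI feedback can tolerate has been located between $\sigma/\sqrt h$ and $2\sigma/\sqrt h$, with sharp constants. A predictor followed by a finite-dimensional filter is therefore within a factor of two of the best LTI controller, while a predictor with a constant gain may be arbitrarily far from it.

For one input and no imaginary eigenvalues, the tolerance has been found exactly. Its exact value for several inputs is not determined here, and neither is the limit for time-varying controllers when the reduced system is uncertain along with the kernel.

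\end{document}
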